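\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Lhat}{\widehat{\mathcal{L}}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\ihat}{{\hat\imath}}
\newcommand{\istar}{{i^\star}}
\newcommand{\vc}[2]{\begin{bmatrix} #1 \\ #2 \end{bmatrix}}

\title{Exact Identification in Off-policy Model Selection:\\ A Short Proof for LSTD-Tournament}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing among candidate value functions from offline data is a basic step in tuning off-policy evaluation (OPE). Liu et al.\ (2025) introduced the LSTD-Tournament selector for this task, and bounded its error by adapting a finite-sample analysis of LSTDQ. We give a shorter proof that needs no such analysis. The singular value in their bound is itself a lower bound on the loss of every wrong candidate, as one matrix--vector product shows. Hoeffding's inequality then implies that, whenever their bound is nontrivial, the selector returns \emph{exactly} the true value function with high probability. This proves their theorem for the same algorithm and under the same assumptions, with smaller constants.
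\end{abstract}

\section{Introduction} \label{sec:intro}

Off-policy evaluation (OPE) estimates the return of a policy from data that another policy collected. Many OPE methods do so by fitting a Q-function, and different hyperparameters give different fits. Holdout validation of these fits is difficult, since the squared TD error is a biased estimate of the Bellman error when transitions are random \citep{baird}. Building on the tournament idea of BVFT \citep{xie,zhang}, \citet{liu} proposed a hyperparameter-free selector, LSTD-Tournament. Their main theorem \citep[Theorem~2]{liu} bounds its OPE error by a quantity of order $1/(\sigma\sqrt n)$, where $n$ is the sample size and $\sigma$ is the least singular value among certain $2\times2$ matrices.

Their proof treats selection as linear estimation. It bounds the residual of a linear system, inverts the system, and converts the result into an error in value. The selector, however, only picks an item from a finite list. This raises a question: \textbf{does its analysis need to track estimation error at all?}

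We show that it does not. The paper has two results:
\begin{enumerate}[leftmargin=*]
\item \textbf{A short proof (Section~\ref{sec:gap}):} The true Q-function has loss $0$, and all other candidates have loss at least $\sigma$. The selector is therefore correct as soon as its sample averages are accurate to within $\sigma/2$. The theorem of \citet{liu} follows, and the only outside result used is Hoeffding's inequality.
\item \textbf{Tightness (Section~\ref{sec:tight}):} Two small examples, on which the proof does not depend, show that the resulting sample size has the right order in $\sigma$ and that the candidates must be assumed bounded.
\end{enumerate}

\section{Preliminaries and the Selection Problem} \label{sec:prelim}

\paragraph{MDPs and Value Functions.}
We use the setting and notation of \citep{liu}. The environment has transition kernel $P$, reward function $R$ with values in $[0,\Rmax]$, discount factor $\gamma\in[0,1)$, and initial distribution $d_0$. Let $\Vmax:=\Rmax/(1-\gamma)$. Fix a target policy $\pi$ and write $f(s,\pi):=\EE_{a\sim\pi(\cdot|s)}[f(s,a)]$. The Q-function of $\pi$ satisfies the Bellman equation
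\[
Q^\pi(s,a)=R(s,a)+\gamma\,\EE_{s'\sim P(\cdot|s,a)}[Q^\pi(s',\pi)],
\]
and the return of $\pi$ is $J(\pi)=\EE_{s\sim d_0}[Q^\pi(s,\pi)]$.

\paragraph{Data and Candidates.}
The dataset $\Dcal$ holds $n$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(\cdot|s,a)$. Expectation over one tuple is written $\EE_\mu$, and the average over $\Dcal$ is written $\EE_\Dcal$. We are given $m\ge2$ candidates $Q_1,\dots,Q_m$, fixed independently of $\Dcal$, with $Q_\istar=Q^\pi$ for an unknown index $\istar$. They satisfy $\|Q_i\|_\infty\le\Vmax$.\footnote{This condition is implicit in the statement of \citep[Theorem~2]{liu} and is used in the last step of its proof. The statement is false without it (Proposition~\ref{prop:bounded}).}

\paragraph{LSTD-Tournament.}
For $i,k\in[m]$, let
\[
Z_{k,i}:=Q_k(s,a)\big(Q_i(s,a)-r-\gamma Q_i(s',\pi)\big).
\]
The population and empirical losses of $Q_i$ are
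\[
\Lcal(Q_i):=\max_{k\in[m]}|\EE_\mu[Z_{k,i}]|,\qquad
\Lhat(Q_i):=\max_{k\in[m]}|\EE_\Dcal[Z_{k,i}]|.
\]
The selector returns an index $\ihat$ that minimizes $\Lhat(Q_i)$, with ties broken arbitrarily.

\paragraph{Coverage Parameter.}
With $\phi_{i,j}:=[Q_i,Q_j]^\top$, define
\[
A_{i,j}:=\EE_\mu\Big[\phi_{i,j}(s,a)\big(\phi_{i,j}(s,a)-\gamma\phi_{i,j}(s',\pi)\big)^\top\Big],
\qquad
\sigma:=\min_{i\ne\istar}\smin(A_{i,\istar}),
\]
where $\smin(A)=\min_{v\ne0}\|Av\|_2/\|v\|_2$. We take $\sigma>0$, as the error bounds below are infinite otherwise.

\section{New Analysis of LSTD-Tournament} \label{sec:main}

We first recall the theorem and the route by which it was obtained, and then describe the shorter route. Proofs are collected in Appendix~\ref{app:proof}.

\subsection{The Existing Guarantee and Its Proof} \label{sec:old}

\citet[Theorem~2]{liu} state that, with probability at least $1-\delta$,
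\begin{equation} \label{eq:target}
\big|J(\pi)-\EE_{s\sim d_0}[Q_\ihat(s,\pi)]\big|
\le\max_{i\ne\istar}\frac{24\Vmax^3}{\smin(A_{i,\istar})}\sqrt{\frac{\log(8m/\delta)}{n}}
=\frac{24\Vmax^3}{\sigma}\sqrt{\frac{\log(8m/\delta)}{n}}.
\end{equation}
Their argument has three stages. First, as part of their Theorem~1, they prove concentration for the residual vector of LSTDQ \citep{lspi} with general $d$-dimensional features. Second, they rewrite the selector as a tournament of two-dimensional LSTDQ problems and apply that result to the relevant pairs. Third, they bound $\|Q_\ihat-Q^\pi\|_\infty$ through a thirteen-step chain. The chain inserts the inverse of the randomly indexed matrix $A_{\ihat,\istar}$, splits off feature and operator norms, and passes from population residuals to empirical ones and back.

\subsection{The Singular Value as a Loss Gap} \label{sec:gap}

In the features $\phi_{i,\istar}$, the functions $Q_i$ and $Q^\pi$ have coefficients $[1,0]^\top$ and $[0,1]^\top$. Their difference is always $[1,-1]^\top$, however close the functions are. The coefficient error is thus a known vector, and there is no need to bound it. Instead we multiply it by $A_{i,\istar}$. The product consists of two of the moments in $\Lcal(Q_i)$, which gives
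\begin{equation} \label{eq:gap}
\Lcal(Q_\istar)=0,\qquad \Lcal(Q_i)\ge\sigma\quad\text{for all } i\ne\istar.
\end{equation}
The selector only has to tell $0$ from $\sigma$, and this leads to the following result.

\begin{theorem} \label{thm:main}
In the setting of Section~\ref{sec:prelim},
\begin{equation} \label{eq:exact}
\Pr[\ihat\ne\istar]\le 2m^2\exp\Big(-\frac{n\sigma^2}{32\Vmax^4}\Big).
\end{equation}
Consequently, for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation} \label{eq:main}
\big|J(\pi)-\EE_{s\sim d_0}[Q_\ihat(s,\pi)]\big|
\le\frac{16\Vmax^3}{\sigma}\sqrt{\frac{\log(2m/\delta)}{n}}.
\end{equation}
In particular, Eq.\eqref{eq:target} holds.
\end{theorem}

The whole proof, including that of Eq.\eqref{eq:gap}, is the three short paragraphs of Appendix~\ref{app:main}.

\paragraph{Comparison to \citet{liu}.}
The identity relating $A_{i,\istar}$ to the loss is theirs, and they also use Hoeffding's inequality. What we add is to read that identity as the gap in Eq.\eqref{eq:gap}. This removes the general LSTDQ analysis, the reduction to pairwise empirical problems, and the whole third stage. No matrix is inverted or estimated, and no error is propagated from residuals to values. The argument also explains the shape of Eq.\eqref{eq:target}: at every sample size, either the bound is at least the trivial bound $2\Vmax$, or the error is zero with probability at least $1-\delta$.

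\paragraph{Comparison to \citet{pbv}.}
The only other analysis of this selector that we know is \citep[Appendix~N, Theorem~S36]{pbv}. It is an oracle inequality for $L^2(\mu)$ error relative to the best candidate, and it allows misspecification, which we do not. Its condition (LT2) concerns only the Bellman moments along differences from the best candidate, so the observation that a single direction of each matrix matters already appears there. Its conclusion differs from Eq.\eqref{eq:target}, since $L^2(\mu)$ error does not by itself control error under $d_0$. Exact identification needs no transfer between distributions. This comparison concerns the setting and hypotheses of their theorem; we have not examined its proof.

\paragraph{Variants.}
The proof uses $\sigma$ only through Eq.\eqref{eq:gap}. Theorem~\ref{thm:main} therefore also holds with $\sigma$ replaced by $\min_{i\ne\istar}\Lcal(Q_i)$ whenever this gap is positive, even if the matrices are singular. The left side of Eq.\eqref{eq:main} may also be replaced by $\|Q_\ihat-Q^\pi\|_\infty$, with no change to the proof.

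\subsection{Tightness} \label{sec:tight}

Our proof falls back on the trivial bound until $n$ reaches order $\Vmax^4/\sigma^2$. In the worst case no selector can do better by more than a constant factor. Here a selector is any rule, possibly randomized, that maps the data and the candidates to an index.

\begin{proposition} \label{prop:lower}
For every $n\ge1$, there are two instances with $\Vmax=2$ and the same two candidates, both with $\sigma\ge2^{-11}/\sqrt n$, such that every selector has OPE error at least $1/8$ with probability at least $3/8$ on one of them.
\end{proposition}

The bound on the candidates, which both our proof and the original one use, is also needed.

\begin{proposition} \label{prop:bounded}
If the condition $\|Q_i\|_\infty\le\Vmax$ is dropped, then for every $\delta<1/2$ and all sufficiently large $n$, the guarantee in Eq.\eqref{eq:target} fails on some instance with $m=3$.
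\end{proposition}

\section{Limitations and Conclusion} \label{sec:conclusion}

The guarantee of LSTD-Tournament follows from a loss gap and one application of Hoeffding's inequality. We close with two limits of this argument.

\paragraph{Nearly Identical Candidates.}
The Bellman equation gives $\Lcal(Q_i)\le2\Vmax\|Q_i-Q^\pi\|_\infty$. By Eq.\eqref{eq:gap}, one wrong candidate close to $Q^\pi$ then forces $\sigma$ to be small, although selecting it would be harmless. This weakness of $\sigma$ was noted in \citep{liu,pbv}, and our theorem shares it.

\paragraph{Scope.}
Like Eq.\eqref{eq:target}, our result concerns the unnormalized selector with i.i.d.\ data and a realizable list. It does not address the normalized variant in the experiments of \citep{liu}, their model-based selectors, or LSTDQ over a general parameter set, where there need be no gap.

\appendix

\section{Other Related Works} \label{app:related}

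\paragraph{Gap Arguments.}
It is classical that empirical minimization over a finite set finds an exact optimum with probability exponentially close to one; see, e.g., \citet{saa}. Our step from Eq.\eqref{eq:gap} to Eq.\eqref{eq:exact} is that standard argument. The contribution here is to notice that $\sigma$ supplies the gap, and that Eq.\eqref{eq:target} requires nothing more.

\paragraph{Bellman Moments and Coverage.}
The loss $\Lcal$ is a minimax Bellman-moment objective in the sense of \citet{mql}, with the candidates as test functions. \citet{pbv} point out this connection and design selectors that test against differences of candidates. They also note that their unpenalized population criterion recovers $Q^\pi$ under realizability and a coercivity condition. For LSTDQ itself, \citet{coverage} give bounds in terms of a scale-invariant coverage parameter in place of $1/\smin(A)$. These works seek better guarantees, whereas our aim is a simpler proof of the original one.

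\section{Proofs} \label{app:proof}

\subsection{Proof of Theorem~\ref{thm:main}} \label{app:main}

We use Hoeffding's inequality \citep{hoeffding} in the following form. If $|Z|\le B$, then the average of $n$ independent copies of $Z$ differs from $\EE[Z]$ by $t$ or more with probability at most $2\exp(-nt^2/(2B^2))$.

\begin{proof}
\emph{The gap.} By the Bellman equation, $\EE_\mu[Z_{k,\istar}]=0$ for every $k$, so $\Lcal(Q_\istar)=0$. For $i\ne\istar$, the reward cancels in $Z_{k,i}-Z_{k,\istar}$, and the definition of $A_{i,\istar}$ gives
\[
A_{i,\istar}\vc{1}{-1}
=\EE_\mu\vc{Z_{i,i}-Z_{i,\istar}}{Z_{\istar,i}-Z_{\istar,\istar}}
=\vc{\EE_\mu[Z_{i,i}]}{\EE_\mu[Z_{\istar,i}]}.
\]
The left side has length at least $\sqrt2\,\sigma$, and the right side has length at most $\sqrt2\,\Lcal(Q_i)$. Hence $\Lcal(Q_i)\ge\sigma$.

\emph{Identification.} If each of the $m^2$ averages $\EE_\Dcal[Z_{k,i}]$ differs from its mean by less than $\sigma/2$, then $\Lhat(Q_\istar)<\sigma/2<\Lhat(Q_i)$ for all $i\ne\istar$, so $\ihat=\istar$. Since $|Z_{k,i}|\le\Vmax(\Vmax+\Rmax+\gamma\Vmax)=2\Vmax^2$, Hoeffding's inequality and a union bound give Eq.\eqref{eq:exact}.

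\emph{The error bound.} The OPE error is at most $2\Vmax$, so Eq.\eqref{eq:main} always holds if its right side is at least $2\Vmax$. Otherwise $n\sigma^2>64\Vmax^4\log(2m/\delta)$. By Eq.\eqref{eq:exact}, the error is then zero except with probability at most $2m^2\big(\delta/(2m)\big)^2\le\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}} \label{app:lower}

Both propositions use the following MDP $M(p,\rho)$, where $p,\rho\in[0,1]$. It has a single action, which we omit from the notation, and $\gamma=1/2$, $\Rmax=1$. Its states $x,y,u,o$ have rewards $1,1,\rho,0$. State $x$ moves to $u$ with probability $p$ and to $o$ otherwise, and every other state moves to $o$. The initial state is $x$, and $\mu$ is uniform on $\{x,y\}$. The values of $Q^\pi$ at $x,y,u,o$ are $1+p\rho/2,\ 1,\ \rho,\ 0$.

For a feature map $\phi=\phi_{i,j}$, let $\psi(s):=\phi(s)-\gamma\,\EE[\phi(s')\mid s]$. Then
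\begin{equation} \label{eq:factor}
A_{i,j}=\tfrac12\,[\phi(x)\ \ \phi(y)]\,[\psi(x)\ \ \psi(y)]^\top.
\end{equation}

\begin{proof}
We apply Le Cam's two-point method \citep[Chapter~2]{tsybakov}. Let $\eta:=1/(4\sqrt n)$, $M_1:=M(\frac12+\eta,1)$ and $M_2:=M(\frac12,\frac12)$, and let $Q_j$ be the Q-function of $M_j$. Then $Q_1(x)=\frac54+\frac\eta2$ and $Q_2(x)=\frac98$, so a wrong selection has OPE error at least $1/8$.

The matrices $A_{1,2}$ and $A_{2,1}$ have the same singular values, so we may take $\phi=\phi_{1,2}$ in both MDPs. We have $\phi(y)=\psi(y)=[1,1]^\top$. The vector $\psi(x)$ equals $[1,1-\frac\eta4]^\top$ in $M_1$ and $[1+\frac\eta2,1]^\top$ in $M_2$. In either case Eq.\eqref{eq:factor} gives $|\det A_{1,2}|\ge\frac14\cdot\frac18\cdot\frac\eta4$. The entries of $A_{1,2}$ lie in $[0,2]$, so its larger singular value is at most $4$. Therefore $\sigma\ge\eta/512=2^{-11}/\sqrt n$.

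The two laws of $\Dcal$ differ only in the transitions out of $x$. Bounding KL by $\chi^2$, their KL divergence is
\[
\tfrac n2\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\eta)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le 2n\eta^2=\tfrac18.
\]
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives $\mathrm{TV}\le1/4$. The probabilities of a wrong selection in $M_1$ and in $M_2$ sum to at least $1-\mathrm{TV}\ge3/4$, so one of them is at least $3/8$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounded}}

\begin{proof}
In $M(\frac12,1)$, take $Q_1=Q^\pi$, $Q_2=\mathbf 1_x$ and $Q_3=8n\,\mathbf 1_x$, where $\mathbf 1_x$ is the indicator of $x$. By Eq.\eqref{eq:factor},
\[
A_{2,1}=\frac12\begin{bmatrix}1&1\\5/4&9/4\end{bmatrix},
\qquad A_{3,1}=DA_{2,1}D,\qquad D:=\mathrm{diag}(8n,1).
\]
As $D$ shortens no vector, $\sigma=\smin(A_{2,1})$, which is positive and independent of $n$. The right side of Eq.\eqref{eq:target} thus tends to $0$ as $n\to\infty$.

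The TD error $Q(s)-r-\gamma Q(s')$ of $Q_1$ is $-1/4$ on transitions $x\to u$, is $1/4$ on transitions $x\to o$, and is $0$ at $y$. The TD error of $c\,\mathbf 1_x$ is $c-1$ at $x$ and $-1$ at $y$. In particular, $\Lhat(Q_2)\le1$.

Let $N$ be the number of transitions $x\to o$ in $\Dcal$ minus the number of transitions $x\to u$. If $N\ne0$, the term $k=3$ in the loss gives $\Lhat(Q_1)\ge2|N|>1$ and $\Lhat(Q_3)\ge8(8n-1)>1$. Then $\ihat=2$, and the OPE error is $1/4$. Finally, the last sample changes $N$ by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Conditioning on the other samples gives $\Pr[N\ne0]\ge1/2>\delta$.
\end{proof}

\end{document}
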